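\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wad}{W_{\mathrm{ad}}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{McCormick relaxations of optimal order for elliptic control problems on multi-dimensional domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

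\begin{document}
\maketitle

\begin{abstract}
Local averaging reduces the bilinear term of an elliptic control problem to finitely many products of scalars. Their McCormick relaxation yields a dual bound up to an a priori error. For bounded measurable coefficients in dimension $n\le 3$, Pokotylo and Manns bound this error by $O(h^{3/2})$ for controls of bounded variation. We correct the averaged term, using at most four products per grid cell and no additional regularity of the PDE. The state error becomes $O(h^{5/2})$ for controls of bounded variation and $O(h^2)$ uniformly over all admissible controls. For tracking objectives with mildly regular data, the error in the optimal value is $O(h^3)$.

We prove that both state estimates are best possible among all models with a comparable number of products, for every coefficient and every nonzero source term. For symmetric coefficients, we also reach the uniform second order with one product per cell and unchanged bounds in the McCormick inequalities.
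\end{abstract}

\section{Introduction}\label{sec:intro}
Global optimization of a nonconvex control problem rests on dual bounds. When the nonconvexity is a bilinear term in the state equation, they can be obtained from McCormick inequalities \cite{McC}. Each product in the model brings its own inequalities and variable bounds, and improving the latter by optimization-based bound tightening (OBBT) dominates the cost. This article determines how accurate a model with a prescribed number of products can be.

We work with the elliptic model problem of Pokotylo and Manns \cite{PM},
\begin{equation}\label{eq:ocp}\tag{OCP}
\min_{u\in H_0^1(\Omega),\,w\in\wad} j(u,w)+\alpha\TV(w)
\quad\text{s.t.}\quad -\dv(A\nabla u)+wu=f\ \text{ in }\Omega .
\end{equation}
Here $\Omega\subset\R^n$, $n\in\{1,2,3\}$, is a bounded polyhedral domain, $f\in L^2(\Omega)$, and $\wad=\{w\in L^\infty(\Omega): w_\ell\le w\le w_u\text{ a.e.}\}$ with constants $w_\ell<w_u$. The matrix field $A$ is bounded and measurable, not necessarily symmetric, and satisfies $A\xi\cdot\xi\ge\beta|\xi|^2$ with $\beta>0$. With the Poincar\'e constant $c_p$ of $\Omega$, we require
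\[
\beta_0:=\beta-c_p^2\max\{-w_\ell,w_u\}>0 .
\]
The functional $j$ is Lipschitz continuous on bounded subsets of $L^2(\Omega)\times L^2(\Omega)$.

Leyffer and Manns \cite{LM} replace $wu$ by $(P_hw)(P_hu)$, where $P_h$ averages over the $N_h$ cells of a grid of mesh size $h$. They prove a second-order estimate for a one-dimensional problem. Kaltenbacher and Manns \cite{KM} analyze this averaging for inverse problems under elliptic regularity assumptions, which measurable coefficients do not satisfy in general.\footnote{Proposition 3.10 in \cite{KM} concerns controls with $P_hw=w$. Its proof uses $\|g-P_hg\|_{L^2}\le Ch^{\mu}|g|_{H^\mu}$ twice. For piecewise constants this inequality is available for $\mu\le1$, where it leads to at most second order.} For \eqref{eq:ocp}, Theorem 4.4 in \cite{PM} shows that the solution $u_h$ of the averaged equation satisfies
\begin{equation}\label{eq:old}
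\|u-u_h\|_{L^2(\Omega)}\le C\big(\TV(w)^{1/2}h^{3/2}+h^2\big),
\end{equation}
and derives the order $3/4$ in $H_0^1(\Omega)$. The right-hand side of \eqref{eq:old} is subtracted from the value of the relaxation, up to a Lipschitz constant. Neither OBBT nor branching reduces it.

We improve \eqref{eq:old} by a full order and show that no further improvement is possible with $O(N_h)$ products. To do so, we change the averaged term. Some change is needed, because a model that sees only $P_hw$ cannot be better than first order uniformly on $\wad$ (Proposition~\ref{prp:plain}). The $L^2$-errors of the state are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
model & products & all $w\in\wad$ & $\TV(w)$ bounded\\
\midrule
plain averaging \cite{PM} & $N_h$ & at best $h$ & $h^{3/2}$\\
corrected averaging, Theorem~\ref{thm:main} & $\le4N_h$ & $h^2$ & $h^{5/2}$\\
weighted averaging, $A=A^T$, Theorem~\ref{thm:sym} & $N_h$ & $h^2$ & $h^2$\\
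lower bound, Theorem~\ref{thm:lower} & $O(N_h)$ & $h^2$ & $h^{5/2}$\\
\bottomrule
\end{tabular}
\end{center}
The corrected model also has order $3/2$ in $H_0^1(\Omega)$ and order $3$ in the optimal value of tracking problems with mildly regular data.

Our tools come from numerical homogenization. The adapted projections below and their exponential decay are those of the localized orthogonal decomposition (LOD) \cite{MP} and of gamblets \cite{Ow}; see also the fine-scale Green's operator in \cite{HS}. It is known that these projections gain additional powers of $h$ from regularity of the right-hand side \cite{Ma}, and they have been applied to potentials and product terms in \cite{HMP,DHW}. Expanding $wu$ in such a basis gives $N_h^2$ products, or $O(N_h|\log h|^n)$ after truncation. We avoid the logarithm by using diagonal terms on the fine grid and the full expansion only on a coarser one. This is in the spirit of the level-wise compression in \cite{BCR}. The weighted averaging uses a PDE filter as in \cite{LS} and the fact that products of solutions are again well approximable, which was exploited for eigenfunctions of smooth operators in \cite{LSS}. The lower bound adapts the classical averaging argument for Kolmogorov widths in Hilbert spaces \cite{Pi}. Our contributions are the two models, their error estimates, and the matching lower bound.

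Section~\ref{sec:notation} fixes the notation and collects the results that we cite. In Section~\ref{sec:relax}, we define the models and state the theorems. We verify the a priori estimates in Section~\ref{sec:verify}, prove the lower bounds in Section~\ref{sec:lower}, and conclude in Section~\ref{sec:conclusion}.

\section{Notation and Constants}\label{sec:notation}
Unless stated otherwise, the positive constants $C$, $c$, $h_0$ depend only on $\Omega$, $\beta$, $\|A\|_{L^\infty}$, $w_\ell$, $w_u$, and the constants in Assumption~\ref{ass:grid}. The values of $C$ and $c$ may change between occurrences.

\paragraph{Vector spaces.}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The space $V=H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$. We set
\[
a(y,v)=\int_\Omega A\nabla y\cdot\nabla v,\qquad Ly=-\dv(A\nabla y),\qquad L'p=-\dv(A^T\nabla p).
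\]

\paragraph{Grids.}
Since we count products, we use quasi-uniform nested grids. This is more specific than the bounded eccentricity in \cite{PM}. It covers uniform refinements of triangulations and Cartesian grids.

\begin{assumption}\label{ass:grid}
The mesh sizes are $h=2^{-k}h_1$, $k\ge0$, with $h_1\le1$. Up to null sets, $\calQ_h$ is a partition of $\Omega$ into $N_h$ open convex cells, and each cell is a union of cells of $\calQ_{h/2}$. Each cell has diameter at most $h$ and contains a ball of radius $\rho h$, where $\rho>0$ is fixed.
\end{assumption}

Thus $ch^{-n}\le N_h\le Ch^{-n}$. Let $X_h$ be the space of piecewise constant functions on $\calQ_h$, let $P_h$ be the $L^2$-projection onto it, and let $k_Q$ be the value of $k\in X_h$ on $Q$. The Poincar\'e inequalities on convex sets \cite{Be,AD} give, for $Q\in\calQ_h$,
\begin{equation}\label{eq:poinc}
\|y-P_hy\|_{L^2(Q)}\le h\|\nabla y\|_{L^2(Q)},\qquad \|w-P_hw\|_{L^1(\Omega)}\le h\TV(w).
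\end{equation}
For $w\in\wad$, where $\TV(w)=\infty$ is allowed, and $g\in L^2(\Omega)$ we define
\[
\eta_h(w)=\min\big\{1,\sqrt{h(1+\TV(w))}\big\},\qquad |g|_*=\|g\|+\sup_h h^{-1/2}\|g-P_hg\| .
\]
By \eqref{eq:poinc}, $|g|_*$ is finite on $H^1(\Omega)$ and on $\BV(\Omega)\cap L^\infty(\Omega)$, and $\|w-P_hw\|\le C\eta_h(w)$. Comparing $wy$ with $(P_hw)(P_hy)$, we obtain
\begin{equation}\label{eq:prod}
\|(I-P_h)(wy)\|\le C\eta_h(w)\big(\|y\|_\infty+\|\nabla y\|\big)\qquad\text{for }y\in V\cap L^\infty(\Omega).
\end{equation}

\paragraph{Elliptic estimates.}
We use Theorems 8.16, 8.25, 8.18, and 8.24 in \cite{GT}, in this order and in the following form. In (E3) and (E4), $A$ is any coefficient on $\R^n$ with the same bounds as above.
\begin{enumerate}
\item[(E1)] If $y\in V$ and $Ly\in L^2(\Omega)$, then $\|y\|_\infty\le C\|Ly\|$.
\item[(E2)] If $y\in V$, $Ly\in L^\infty(\Omega)$, and $x\in\Omega$, then
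\[\|y\|_{L^\infty(\Omega\cap B_h(x))}\le C\big(h^{-n/2}\|y\|_{L^2(\Omega\cap B_{2h}(x))}+h^2\|Ly\|_\infty\big).\]
\item[(E3)] If $0\le y\in H^1_{\rm loc}(\R^n)$ and $y+Ly\ge0$, then $\|y\|_{L^2(B_2)}\le C\operatorname{ess\,inf}_{B_1}y$.
\item[(E4)] There is $\theta\in(0,1)$, depending only on $n$ and the bounds on $A$, such that $y\in H^1_{\rm loc}(\R^n)$ and $y+Ly=g\in L^2_{\rm loc}(\R^n)$ imply $\|y\|_{C^{0,\theta}(\overline{B_1})}\le C(\|y\|_{L^2(B_2)}+\|g\|_{L^2(B_2)})$.
\end{enumerate}
For $n=1$, (E1) is the Sobolev embedding, and the others follow from the case $n=2$ by adding a dummy variable.

For $w\in\wad$, let $u=S(w)\in V$ solve $Lu+wu=f$. The \emph{adjoint state} for $g\in L^2(\Omega)$ is the solution $p\in V$ of $L'p+wp=g$. The Lax--Milgram lemma and (E1) give
\begin{equation}\label{eq:apriori}
\|\nabla u\|+\|Lu\|+\|u\|_\infty\le C\|f\|,\qquad \|\nabla p\|+\|L'p\|+\|p\|_\infty\le C\|g\|.
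\end{equation}
The first estimate also holds for the solution $u_h=S_h(w)\in V$ of the averaged equation $Lu_h+(P_hw)(P_hu_h)=f$ from \cite{PM}.

\paragraph{Operators.}
Let $V_h^0=\{v\in V:P_hv=0\}$. For $Q\in\calQ_h$, fix $b_Q\in C_c^\infty(Q)$ with mean value one on $Q$ and $|b_Q|+h|\nabla b_Q|\le C$. For $y,g\in L^2(\Omega)$, we define $\Pi_hy\in V$ and $G_hg\in V_h^0$ by
\[
P_h\Pi_hy=P_hy,\qquad a(\Pi_hy,v)=0,\qquad a(G_hg,v)=(g,v)\qquad\text{for all }v\in V_h^0 .
\]
Both exist uniquely by the Lax--Milgram lemma on $V_h^0$, because $\sum_Q(P_hy)_Qb_Q$ has the required averages. The operator $\Pi_h'$ is defined like $\Pi_h$ with $A^T$ in place of $A$. Finally, we take the $L^2$-adjoints
\[
K_h=(\Pi_h')^*,\qquad K_h'=\Pi_h^* .
\]
They map into $X_h$ and are the identity there, since $\Pi_h=\Pi_hP_h$ and $P_h\Pi_h=P_h$, and likewise for $\Pi_h'$. Every statement below on $\Pi_h$, $K_h$, $L$ has a counterpart for $\Pi_h'$, $K_h'$, $L'$.

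\section{Relaxation with corrected local averaging}\label{sec:relax}
A \emph{model with $N$ products} is an equation for $u\in V$ of the form
\begin{equation}\label{eq:model}
Lu+\sum_{k=1}^N\lambda_k(w)\,\nu_k(u)\,g_k=f
\end{equation}
that is uniquely solvable for all $w\in\wad$. Here $\lambda_k$ and $\nu_k$ are linear functionals and $g_k\in V^*$. Its \emph{McCormick relaxation} replaces each product $\lambda_k(w)\nu_k(u)$ by a new scalar variable subject to the four McCormick inequalities. These are built from bounds on the two factors that hold for all solutions of \eqref{eq:model} with $w\in\wad$. Plain averaging is a model with $N_h$ products.

\paragraph{Corrected averaging.}
The defect of plain averaging is the trilinear form
\[
d(w;y,p)=(wy,p)-\big((P_hw)(P_hy),p\big).
\]
Let $H$ be the largest mesh size with $H\le h^{4/5}$. Then $H\ge h$, and $H>h^{4/5}/2$ for small $h$. For $Q,R\in\calQ_H$, we set $\phi_Q=\Pi_H1_Q$ and $\phi_R'=\Pi_H'1_R$. Let $\calN$ be the set of pairs $(Q,R)$ of such cells with $\dist(Q,R)\le H|\log h|^2$. We approximate $d$ by
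\begin{equation}\label{eq:ch}
\begin{aligned}
c_h(w;y,p)={}&\big((K_hw-P_hw)\,P_hy,\;p-\Pi_H'p\big)
+\big((K_h'w-P_hw)\,P_h(y-\Pi_Hy),\;p\big)\\
&+\sum_{(Q,R)\in\calN}d(w;\phi_Q,\phi_R')\,(P_Hy)_Q\,(P_Hp)_R .
\end{aligned}
\end{equation}
The corrected state $\hat u_h\in V$ is defined by
\begin{equation}\label{eq:corr}
a(\hat u_h,v)+\big((P_hw)(P_h\hat u_h),v\big)+c_h(w;\hat u_h,v)=(f,v)\qquad\text{for all }v\in V.
\end{equation}
This equation has the form \eqref{eq:model} with $3N_h+\#\calN$ products, and for small $h$ we have $\#\calN\le CH^{-n}|\log h|^{2n}=o(N_h)$.

\begin{theorem}\label{thm:main}
There is $h_0>0$ such that, for $h\le h_0$, \eqref{eq:corr} is a model with at most $4N_h$ products. For all $w\in\wad$, $u=S(w)$, and $g\in L^2(\Omega)$, it satisfies
\begin{align}
\|u-\hat u_h\|+h\|\nabla(u-\hat u_h)\|&\le Ch^2\min\big\{1,\sqrt{h(1+\TV(w))}\big\}\,\|f\|,\label{eq:main}\\
|(u-\hat u_h,g)|&\le Ch^3\,(1+\TV(w))\,|f|_*\,|g|_* .\label{eq:weak}
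\end{align}
The second estimate is asserted whenever its three last factors are finite.
\end{theorem}

\paragraph{Weighted averaging.}
If $A$ is symmetric, second order can be reached without additional products. Let $Y$ be an open cube containing $\overline\Omega$. We extend $A$ by $\beta I$ and $w$ by its mean value to $Y\setminus\Omega$, and then both periodically to $\R^n$. For a parameter $\kappa>0$ and $\delta=\kappa h$, let $y_1,y_2$ be the periodic $H^1_{\rm loc}$-solutions of
\begin{equation}\label{eq:filter}
y_1+\delta^2Ly_1=w,\qquad y_2+\delta^2Ly_2=y_1,\qquad\text{and set}\quad M_hw=K_h(y_2|_\Omega)\in X_h .
\end{equation}
The operator $M_h$ is linear and preserves constants.

\begin{theorem}\label{thm:sym}
Let $A=A^T$. There is $\kappa$, depending only on the same data as $C$, such that $M_hw\in\wad$ for all $h$ and all $w\in\wad$. Moreover, the solution $\tilde u_h\in V$ of
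\begin{equation}\label{eq:weighted}
L\tilde u_h+(M_hw)(P_h\tilde u_h)=f
\end{equation}
satisfies $\|S(w)-\tilde u_h\|\le Ch^2\|f\|$.
\end{theorem}

Observe that $\tilde u_h=S_h(M_hw)$ is a state of the plain averaged equation for another admissible control. Hence the bounds $w_\ell,w_u$ and all bounds on $P_hu_h$ from \cite{PM}, including those computed by OBBT, remain valid. The only change in the McCormick inequalities is that $M_hw$ takes the place of $P_hw$.

\paragraph{Optimality.}
The states of a model \eqref{eq:model} lie in $L^{-1}f+\operatorname{span}\{L^{-1}g_k\}$. The following lower bound covers a wider class. It also permits arbitrary terms that are linear in $w$, and $N$ arbitrary nonlinear scalar terms in place of the products.

\begin{theorem}\label{thm:lower}
Let $f\ne0$. There is $c>0$, depending also on $A$ and $f$, with the following property. For all $N\ge1$, all $T\in[1,\infty]$, all affine maps $F:L^\infty(\Omega)\to L^2(\Omega)$, and all subspaces $Z\subset L^2(\Omega)$ with $\dim Z\le N$,
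\begin{equation}\label{eq:lower}
\sup_{w\in\wad,\ \TV(w)\le T}\dist_{L^2(\Omega)}\big(S(w)-F(w),Z\big)\ \ge\ c\,N^{-2/n}\min\big\{1,\sqrt{TN^{-1/n}}\big\}.
\end{equation}
\end{theorem}

For large $N$, we may apply Theorem~\ref{thm:main} on the finest grid with $4N_h\le N$. The right-hand side of \eqref{eq:lower} is therefore, up to constants independent of $N$ and $T$, the smallest worst-case error of a model with $N$ products.

\paragraph{OBBT and Approximate Lower Bounds.}
Let $m$ be the infimum of \eqref{eq:ocp}. Let $\hat m_h$ and $\tilde m_h$ be the infima when the state equation is replaced by \eqref{eq:corr} and \eqref{eq:weighted}, respectively. The value of a McCormick relaxation of either model, before or after OBBT, is at most $\hat m_h$ or $\tilde m_h$. The next result thus turns it into a dual bound.

\begin{corollary}\label{cor:dual}
Let $h\le h_0$. With constants that also depend on $f$ and $j$, and in 2--4 on $\alpha>0$, the following holds.
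\begin{enumerate}
\item Uniformly in $\alpha\ge0$, $|m-\hat m_h|\le Ch^2$. If $A=A^T$, also $|m-\tilde m_h|\le Ch^2$.
\item $|m-\hat m_h|\le Ch^{5/2}$.
\item If $j(u,w)=\frac12\|u-u_d\|^2+j_0(w)$ and $|f|_*,|u_d|_*<\infty$, then $|m-\hat m_h|\le Ch^3$.
\item Let $\tau\le h$ be a mesh size, and let $\TV_\tau\circ P_\tau\le\TV$ as in \cite[Assumption 3.5]{PM}. Let $m_{h\tau}$ be the infimum of $j+\alpha\TV_\tau$ over a McCormick relaxation of \eqref{eq:corr} with $w\in\wad\cap X_\tau$. Then
\[
m\ge m_{h\tau}-C\big(h^{5/2}+\tau^{3/2}+L_w\tau^{1/2}\big),
\]
where $L_w$ is the Lipschitz constant of $j$ with respect to $w$ on a bounded set containing all states and controls. Under the assumptions of 3, $h^{5/2}$ can be replaced by $h^3$.
\end{enumerate}
\end{corollary}

To benefit in 4, the control grid has to be finer than the averaging grid. This adds control variables, but no products and no state bounds.

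\begin{remark}\label{rem:branch}
Every state factor in \eqref{eq:corr} is a linear function of $P_h\hat u_h$. Bounds on these $N_h$ averages therefore induce bounds on all state factors, and the relaxation is exact once the averages are fixed. The variables for OBBT and for branching can thus be the same as in \cite{PM}. Initial bounds that are uniform in $h$ exist, because \eqref{eq:apriori} and \eqref{eq:main} give $\|P_h\hat u_h\|_\infty\le\|u\|_\infty+Ch^{2-n/2}\|f\|\le C\|f\|$. Our results concern the error of the model. We do not claim that the gap between a model and its relaxation is smaller than in \cite{PM}.
\end{remark}

\section{Verification of the a priori estimates}\label{sec:verify}
We first collect the properties of $\Pi_h$, $K_h$, and $G_h$. The first two lemmas are variants of known facts \cite{MP,Ow}. We prove them in the nonsymmetric form that we need.

\subsection{Properties of the adapted projections}
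\begin{lemma}\label{lem:basic}
Let $g\in L^2(\Omega)$ and $y\in V$.
\begin{enumerate}
\item $LG_hg=g-K_hg$, and $\Pi_h\Pi_H=\Pi_H$ for $H\ge h$.
\item $\|y-\Pi_hy\|\le h\|\nabla(y-\Pi_hy)\|\le Ch\|\nabla y\|$.
\item If $Ly\in L^2(\Omega)$, then $\|y-\Pi_hy\|\le Ch^2\|(I-P_h)Ly\|$ and $L\Pi_hy=K_hLy$.
\item $L\Pi_hg\in X_h$ and $\|L\Pi_hg\|\le Ch^{-2}\|g\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in V$, we have $a(G_hg,\Pi_h'v)=0$ and $v-\Pi_h'v\in V_h^0$. Hence $a(G_hg,v)=(g,v-\Pi_h'v)=(g-K_hg,v)$. The second claim in 1 follows from $V_h^0\subset V_H^0$.

Next, $v=y-\Pi_hy\in V_h^0$ satisfies $\|v\|\le h\|\nabla v\|$ and $\beta\|\nabla v\|^2\le a(v,v)=a(y,v)$, which gives 2. If $Ly\in L^2(\Omega)$, then $a(y,v)=((I-P_h)Ly,v)$ and $v=G_hLy$. Together with 1, this gives 3.

Applying 2 to $\sum_Q(P_hg)_Qb_Q$ yields $\|\nabla\Pi_hg\|\le Ch^{-1}\|g\|$. The functional $L\Pi_hg$ vanishes on $V_h^0$, so it is represented by some $k\in X_h$. Testing with $\sum_Qk_Qb_Q$ gives $\|k\|^2\le Ch^{-1}\|\nabla\Pi_hg\|\,\|k\|$, which proves 4.
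\end{proof}

\begin{lemma}\label{lem:local}
There is $\gamma\in(0,1]$ such that, for all $x\in\R^n$ and $g\in L^2(\Omega)$, the weight $\mu_x(\xi)=e^{-\gamma|\xi-x|/h}$ satisfies
\[
h^{-2}\|\mu_xG_hg\|+\|\mu_xK_hg\|\le C\|\mu_xg\| .
\]
\end{lemma}
\begin{proof}
We abbreviate $\mu=\mu_x$, $\psi=G_hg$, and $k=K_hg$, so that $L\psi=g-k$. All constants in this proof are uniform in $\gamma\in(0,1]$. We have $|\nabla\mu|\le\gamma\mu/h$, and $\mu$ varies by at most the factor $e^\gamma$ on each cell. Using \eqref{eq:poinc} on each cell and testing the equation with each $b_Q$, we obtain
\begin{equation}\label{eq:loc1}
\|\mu\psi\|\le Ch\|\mu\nabla\psi\|,\qquad\|\mu k\|\le C\big(\|\mu g\|+h^{-1}\|\mu\nabla\psi\|\big).
\end{equation}
Since $k\psi$ has mean value zero on each cell,
\[|(k,\mu^2\psi)|=|(k\psi,\mu^2-P_h\mu^2)|\le C\gamma\|\mu k\|\,\|\mu\psi\|.\]
Testing the equation with $\mu^2\psi\in V$ and inserting \eqref{eq:loc1} therefore gives
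\begin{align*}
\beta\|\mu\nabla\psi\|^2
&\le\big(C\gamma h^{-1}\|\mu\nabla\psi\|+\|\mu g\|+C\gamma\|\mu k\|\big)\|\mu\psi\|\\
&\le C\gamma\|\mu\nabla\psi\|^2+Ch\|\mu g\|\,\|\mu\nabla\psi\| .
\end{align*}
For small $\gamma$, this implies $\|\mu\nabla\psi\|\le Ch\|\mu g\|$. The claim follows from \eqref{eq:loc1}.
\end{proof}

\begin{lemma}\label{lem:conseq}
Let $x\in Q\in\calQ_h$, $g\in L^2(\Omega)$, $w\in L^\infty(\Omega)$, and $y\in V$. Then
\begin{gather}
|K_hg(x)|\le Ch^{-n/2}\|\mu_xg\|,\qquad \|\mu_x^{-1}\Pi_h1_Q\|\le Ch^{n/2},\label{eq:point}\\
\|K_hg\|\le C\|g\|,\qquad\|G_hw\|_\infty\le Ch^2\|w\|_\infty,\label{eq:stab}\\
\|K_h(wy)-(K_hw)(P_hy)\|\le Ch\|w\|_\infty\|\nabla y\| .\label{eq:comm}
\end{gather}
\end{lemma}
\begin{proof}
The first estimate follows from Lemma~\ref{lem:local}, because $K_hg$ is constant on $Q$ and $\mu_x\ge e^{-1}$ there. Its counterpart for $K_h'$ gives $|(g,\Pi_h1_Q)|=|(K_h'g,1_Q)|\le Ch^{n/2}\|\mu_xg\|$. The choice $g=\mu_x^{-2}\Pi_h1_Q$ completes the proof of \eqref{eq:point}.

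Squaring the first estimate and integrating over $x$ yields $\|K_hg\|\le C\|g\|$. Since $\|\mu_x\|\le Ch^{n/2}$, it also yields $\|K_hw\|_\infty\le C\|w\|_\infty$, and thus $\|LG_hw\|_\infty\le C\|w\|_\infty$. Lemma~\ref{lem:local} gives $\|G_hw\|_{L^2(\Omega\cap B_{2h}(x))}\le Ch^{2+n/2}\|w\|_\infty$. Now (E2) proves \eqref{eq:stab}.

At the point $x$, the function in \eqref{eq:comm} equals $K_h\big(w\,(y-(P_hy)_Q)\big)(x)$. By \eqref{eq:point}, its square is at most
\[
C\|w\|_\infty^2\,h^{-n}\int_\Omega\mu_x(\xi)^2\big(|y(\xi)-y(x)|^2+|y(x)-P_hy(x)|^2\big)\,d\xi .
\]
We integrate over $x$ and extend $y$ by zero. Then \eqref{eq:comm} follows from \eqref{eq:poinc} and the estimate $\|y(\cdot+\zeta)-y\|_{L^2(\R^n)}\le|\zeta|\,\|\nabla y\|$.
\end{proof}

\subsection{Verification for the corrected averaging}
We fix $w\in\wad$, omit it from the notation, and denote the remaining defect by $E=d-c_h$. Since $d(y,p)=(wy,p)-(wP_hy,P_hp)$, the form $d$ is symmetric, and \eqref{eq:poinc} gives
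\begin{equation}\label{eq:d}
|d(y,p)|\le Ch\big(\|\nabla y\|\,\|p\|+\|y\|\,\|\nabla p\|\big).
\end{equation}
The key estimate is the following. The coarse projection errors enter it only with an extra factor $h$.

\begin{lemma}\label{lem:cons}
Let $y,p\in V$, and set $v_s=y-\Pi_sy$ and $q_s=p-\Pi_s'p$ for $s\in\{h,H\}$. Then
\begin{equation}\label{eq:cons}
\begin{aligned}
|E(y,p)|\le{}&\|(I-P_h)(wy)\|\,\|q_h\|+\|(I-P_h)(wp)\|\,\|v_h\|\\
&+Ch\big(\|\nabla y\|\,\|q_H\|+\|\nabla p\|\,\|v_H\|\big)+Ch^3\|y\|\,\|p\| .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By bilinearity,
\begin{equation}\label{eq:split}
d(y,p)=d(y,q_H)+d(v_H,p)+d(\Pi_Hy,\Pi_H'p)-d(v_H,q_H).
\end{equation}
We compare the first three terms with the three terms of \eqref{eq:ch}.

\emph{Fine-grid terms.} Lemma~\ref{lem:basic} gives $q_H-\Pi_h'q_H=q_h$. By the definition of $K_h$, we get $((I-K_h)(wy),q_H)=(wy,q_h)$. Hence
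\begin{align*}
d(y,q_H)-\big((K_hw-P_hw)P_hy,q_H\big)
&=\big(wy-(K_hw)(P_hy),q_H\big)\\
&=(wy,q_h)+\big(K_h(wy)-(K_hw)(P_hy),q_H\big).
\end{align*}
Because $P_hq_h=0$ and by \eqref{eq:comm}, the modulus of this expression is at most
\[\|(I-P_h)(wy)\|\,\|q_h\|+Ch\|\nabla y\|\,\|q_H\|.\]
The second term of \eqref{eq:ch} equals $((K_h'w-P_hw)P_hp,v_H)$, and $d(v_H,p)=d(p,v_H)$. The same argument with $A^T$ bounds their difference by $\|(I-P_h)(wp)\|\,\|v_h\|+Ch\|\nabla p\|\,\|v_H\|$.

\emph{Coarse-grid term.} We have $\Pi_Hy=\sum_Q(P_Hy)_Q\phi_Q$ and $\Pi_H'p=\sum_R(P_Hp)_R\phi_R'$. The third terms of \eqref{eq:split} and \eqref{eq:ch} thus differ by the sum over the pairs $(Q,R)\notin\calN$. For such a pair, let $\mu$ and $\mu'$ be the weights of Lemma~\ref{lem:local} for the mesh size $H$, centered in $Q$ and $R$. Then $\mu\mu'\le e^{-\gamma|\log h|^2}$ everywhere. By \eqref{eq:point},
\[\|\phi_Q/\mu\|+\|\phi_R'/\mu'\|\le CH^{n/2}.\]
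The same holds for $P_h\phi_Q$ and $P_h\phi_R'$, since the weights vary by a bounded factor on each cell of $\calQ_h$. Consequently, $|d(\phi_Q,\phi_R')|\le CH^ne^{-\gamma|\log h|^2}$. With $\sum_Q|(P_Hy)_Q|\le CH^{-n}\|y\|$ and the same bound for $p$, the omitted sum is at most
\[CH^{-n}e^{-\gamma|\log h|^2}\|y\|\,\|p\|\le Ch^3\|y\|\,\|p\|.\]

\emph{Last term.} By \eqref{eq:d} and Lemma~\ref{lem:basic}, $|d(v_H,q_H)|\le Ch(\|\nabla y\|\,\|q_H\|+\|\nabla p\|\,\|v_H\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have already counted the products. We abbreviate $\eta=\eta_h(w)$ and note that
\begin{equation}\label{eq:scales}
h\le H\le h^{1/2}\le\eta,\qquad hH^2\le h^{5/2}\le h^2\eta,\qquad H^{5/2}\le h^2 .
\end{equation}

\emph{Solvability.} Lemmas~\ref{lem:cons} and \ref{lem:basic} give $|E(y,p)|\le Ch\|\nabla y\|\,\|\nabla p\|$ on $V\times V$. The bilinear form in \eqref{eq:corr} is
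\[a_h(y,v)=a(y,v)+(wy,v)-E(y,v).\]
It is bounded, and it is coercive with constant $\beta_0/2$ for $h\le h_0$. So $\hat u_h$ exists uniquely, and $e=u-\hat u_h$ satisfies
\begin{equation}\label{eq:err}
a_h(e,v)=-E(u,v)\qquad\text{for all }v\in V.
\end{equation}

\emph{Estimate in $V$.} Let $p$ be the adjoint state for $g\in L^2(\Omega)$, and let $v\in V$. We insert $(u,v)$ into \eqref{eq:cons} and use \eqref{eq:prod}, \eqref{eq:apriori}, and Lemma~\ref{lem:basic}. This gives
\[|E(u,v)|\le C(h\eta+h^2+hH+hH^2+h^3)\|f\|\,\|\nabla v\|.\]
The pair $(v,p)$ is treated in the same way. By \eqref{eq:scales},
\begin{equation}\label{eq:mixed}
|E(u,v)|\le Ch\eta\|f\|\,\|\nabla v\|,\qquad|E(v,p)|\le Ch\eta\|g\|\,\|\nabla v\| .
\end{equation}
The choice $v=e$ in \eqref{eq:err} now yields $\|\nabla e\|\le Ch\eta\|f\|$.

\emph{Duality.} The choice $v=p$ in \eqref{eq:err} yields
\begin{equation}\label{eq:dual}
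(e,g)=a(e,p)+(we,p)=E(e,p)-E(u,p).
\end{equation}
By \eqref{eq:mixed}, $|E(e,p)|\le Ch^2\eta^2\|f\|\,\|g\|$. For the second term, we set
\[
\omega_s=\|f\|\,\|(I-P_s)L'p\|+\|g\|\,\|(I-P_s)Lu\|,\qquad s\in\{h,H\}.
\]
Lemma~\ref{lem:cons}, part 3 of Lemma~\ref{lem:basic}, \eqref{eq:prod}, and \eqref{eq:apriori} give
\begin{equation}\label{eq:Eup}
|E(u,p)|\le C\big(h^2\eta\,\omega_h+hH^2\omega_H+h^3\|f\|\,\|g\|\big).
\end{equation}
We always have $\omega_s\le C\|f\|\,\|g\|$. With \eqref{eq:scales}, we obtain $|(e,g)|\le Ch^2\eta\|f\|\,\|g\|$, which completes the proof of \eqref{eq:main}.

Finally, let $t=1+\TV(w)$. Since $Lu=f-wu$ and $L'p=g-wp$, the estimate \eqref{eq:prod} gives $\omega_s\le C\sqrt{st}\,|f|_*|g|_*$. We insert this and $\eta\le\sqrt{ht}$ into \eqref{eq:dual} and \eqref{eq:Eup}, and obtain
\[
|(e,g)|\le C\big(h^3t+hH^{5/2}\sqrt t+h^3\big)|f|_*|g|_* .
\]
By \eqref{eq:scales}, this is \eqref{eq:weak}.
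\end{proof}

\subsection{Verification for the weighted averaging}
The projection $K_h$ need not preserve signs. The filter \eqref{eq:filter} makes its argument almost constant on the scale $h$, relative to the size of that argument, and this restores positivity.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\emph{Preservation of the bounds.} Let $0\le w\in L^\infty(\Omega)$. Testing \eqref{eq:filter} with negative parts shows $y_1,y_2\ge0$. Lemma~\ref{lem:harnack} in the appendix then gives
\[
|y_2(\xi)-y_2(x)|\le C_0\,(|\xi-x|/\delta)^\theta e^{C_0|\xi-x|/\delta}\,y_2(x)\qquad\text{for all }x,\xi\in\R^n .
\]
Let $x$ lie in a cell, and let $\kappa\ge2C_0/\gamma$. We apply \eqref{eq:point} to the function $y_2-y_2(x)$ and substitute $\xi=x+h\zeta$. Since $K_h$ preserves constants,
\[
|K_hy_2(x)-y_2(x)|\le C\kappa^{-\theta}y_2(x)\Big(\int_{\R^n}|\zeta|^{2\theta}e^{-\gamma|\zeta|}\,d\zeta\Big)^{1/2}= C_1\kappa^{-\theta}y_2(x),
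\]
where $C_1$ does not depend on $\kappa$. We fix $\kappa\ge2C_0/\gamma$ with $C_1\kappa^{-\theta}\le1$. Then $M_hw\ge0$. Applying this to $w-w_\ell$ and $w_u-w$ shows that $M_h$ maps $\wad$ into itself.

\emph{Testing with products.} Let $w\in\wad$ and $\tilde w=M_hw$. By the sign argument above, $w_\ell\le y_1,y_2\le w_u$. From \eqref{eq:filter}, Lemma~\ref{lem:basic}, and \eqref{eq:stab}, we obtain
\[
w-\tilde w=L\psi\ \text{ in }\Omega,\qquad\psi=\delta^2(y_1+y_2)+G_hy_2\in H^1(\Omega),\qquad\|\psi\|_\infty\le Ch^2 .
\]
Let $y,p\in V$ with $Ly,Lp\in L^2(\Omega)$. They are bounded by (E1), so $yp$, $\psi y$, and $\psi p$ belong to $V$. The product rule and the symmetry of $A$ give
\begin{align*}
(w-\tilde w,yp)=a(\psi,yp)&=a(y,\psi p)+a(p,\psi y)-2\int_\Omega\psi\,A\nabla y\cdot\nabla p\\
&=\int_\Omega\psi\,\big(p\,Ly+y\,Lp-2A\nabla y\cdot\nabla p\big).
\end{align*}
Therefore,
\begin{equation}\label{eq:products}
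|(w-\tilde w,yp)|\le Ch^2\|Ly\|\,\|Lp\| .
\end{equation}

\emph{Duality.} Since $\tilde w\in\wad\cap X_h$, the state $\tilde u_h=S_h(\tilde w)$ exists uniquely and satisfies the first estimate in \eqref{eq:apriori}. Let $p$ be the adjoint state for $w$ and $g\in L^2(\Omega)$. Subtracting the two state equations and testing with $p$ gives
\begin{align*}
(S(w)-\tilde u_h,g)&=(\tilde wP_h\tilde u_h-w\tilde u_h,p)\\
&=-(w-\tilde w,\tilde u_hp)-\big(\tilde w(\tilde u_h-P_h\tilde u_h),p-P_hp\big).
\end{align*}
By \eqref{eq:products}, \eqref{eq:poinc}, and \eqref{eq:apriori}, both terms are bounded by $Ch^2\|f\|\,\|g\|$.
\end{proof}

\subsection{Approximation of the optimal value}
\begin{proof}[Proof of Corollary~\ref{cor:dual}]
The controls, the exact states, and the model states range over a bounded set that does not depend on $h$. On it, $j$ is Lipschitz continuous and $|j|\le C_j$. Claim 1 thus follows from \eqref{eq:main} and Theorem~\ref{thm:sym}.

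If $\alpha>0$, a comparison with a constant control shows that $m$ and $\hat m_h$ do not change when we impose $\TV(w)\le2C_j/\alpha$. Claim 2 then follows from \eqref{eq:main}. For claim 3, we write $e=u-\hat u_h$ and
\[
j(u,w)-j(\hat u_h,w)=(e,u-u_d)-\tfrac12\|e\|^2 .
\]
Since $|u|_*\le C\|f\|$, the estimates \eqref{eq:weak} and \eqref{eq:main} bound this by $Ch^3$.

For claim 4, let $w\in\wad$ with $\TV(w)\le2C_j/\alpha$, and set $w^\tau=P_\tau w\in\wad$. Then $\TV_\tau(w^\tau)\le\TV(w)$ and $\|w-w^\tau\|\le C\tau^{1/2}$. With the adjoint state $p$ for $w$ and $g$, we have
\[
|(S(w)-S(w^\tau),g)|=\big|\big(w-w^\tau,(I-P_\tau)(S(w^\tau)p)\big)\big|\le C\tau^{3/2}\|g\|,
\]
because \eqref{eq:apriori} bounds the product $S(w^\tau)p$ in $V$. In the proof of Theorem~\ref{thm:main}, the total variation enters only through the bounds on $\|(I-P_s)w\|$ for $s\in\{h,H\}$. Since $(I-P_s)w^\tau=P_\tau(I-P_s)w$, the estimates \eqref{eq:main} and \eqref{eq:weak} hold for the control $w^\tau$ with $\TV(w)$ on their right-hand sides. This control, its corrected state, and the exact products are feasible for the relaxation. Arguing as for claims 2 and 3 and taking the infimum over $w$ proves claim 4.
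\end{proof}

\section{Lower bounds}\label{sec:lower}
We perturb two constant controls by the same random function. The resulting mixed difference of states removes the affine map $F$, but it still contains the perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon$ be the left-hand side of \eqref{eq:lower}. We fix constants $w_\ell<w_1<w_2<w_u$ and set $u_i=S(w_i)$ and $z=u_1-u_2$. Then $z\ne0$, since otherwise $(w_1-w_2)u_1=0$ and hence $f=0$. Let $r$ be the largest mesh size with $r\le c_0N^{-1/n}$, where $c_0\in(0,h_1]$ is chosen below. Thus $r>c_0N^{-1/n}/2$. The constants $C$, $c$ may depend on $A$ and $f$, but not on $c_0$, $N$, or $T$.

\emph{Random perturbation.} We set $k=\min\{N_r,\lceil Tr^{1-n}\rceil\}$ and $\vartheta=k/N_r$, so that $\vartheta\ge c\min\{1,Tr\}$. Let $(\sigma_Q)_{Q\in\calQ_r}$ be uniformly distributed on the vectors in $\{-1,0,1\}^{N_r}$ with exactly $k$ nonzero entries. Then $\Ex\,\sigma_Q^2=\vartheta$ and $\Ex\,\sigma_Q\sigma_R=0$ for $Q\ne R$. We define
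\[\xi=\delta_0\sum_Q\sigma_Q1_Q .\]
The cells are convex and have diameter at most $r$, so their perimeter is at most $Cr^{n-1}$. Since $Tr^{1-n}\ge1$, this gives $\TV(\xi)\le C\delta_0T$. We fix $\delta_0>0$, independently of $N$, $T$, and $c_0$, such that $w_i+\xi\in\wad$ and $\TV(\xi)\le T$.

The differences $e_i=S(w_i+\xi)-u_i$ solve $Le_i+(w_i+\xi)e_i=-\xi u_i$. We use that $V^*$ is a Hilbert space, that $V\hookrightarrow L^4(\Omega)$, and that $u_i$ is bounded, and obtain
\begin{equation}\label{eq:ei}
\Ex\|e_i\|^2\le C\,\Ex\|\xi u_i\|_{V^*}^2=C\delta_0^2\vartheta\sum_Q\|1_Qu_i\|_{V^*}^2\le C\delta_0^2\vartheta\sum_Q|Q|^{3/2}\le C\delta_0^2\vartheta\, r^{n/2}.
\end{equation}

\emph{Mixed difference.} Let $D=e_1-e_2$. The corresponding combination of four values of $F$ vanishes, so $\dist(D,Z)\le4\varepsilon$. With $\Phi=L\Pi_r$, part 4 of Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:up}
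\dist(\Phi D,\Phi Z)\le Cr^{-2}\varepsilon .
\end{equation}
On the other hand, $LD=-\xi z-(w_1+\xi)e_1+(w_2+\xi)e_2$ and $\Phi D=K_rLD$. The operator $K_r$ is bounded on $L^2(\Omega)$ by \eqref{eq:stab}, and it fixes $\xi P_rz\in X_r$. Hence
\[
\Phi D=-\xi P_rz+\varrho,\qquad\|\varrho\|\le C\big(\|\xi(z-P_rz)\|+\|e_1\|+\|e_2\|\big).
\]
We have $\Ex\|\xi(z-P_rz)\|^2=\delta_0^2\vartheta\|z-P_rz\|^2\le C\delta_0^2\vartheta r^2$. With \eqref{eq:ei}, it follows that $\Ex\|\varrho\|^2\le C\delta_0^2\vartheta r^{n/2}$.

\emph{Counting dimensions.} Let $\pi$ be the orthogonal projection onto $\Phi Z$, and let $\chi_Q=|Q|^{-1/2}1_Q$. These functions are orthonormal, so $\sum_Q\|\pi\chi_Q\|^2\le N$. Since $|Q|\le r^n$,
\begin{align*}
\Ex\dist(\xi P_rz,\Phi Z)^2&=\delta_0^2\vartheta\sum_Q(P_rz)_Q^2\,|Q|\,\big(1-\|\pi\chi_Q\|^2\big)\\
&\ge\delta_0^2\vartheta\big(\|P_rz\|^2-Nr^n\|z\|_\infty^2\big).
\end{align*}
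Recall that $r\le c_0$ and $Nr^n\le c_0^n$. We fix $c_0$ so small that the last expression is at least $\delta_0^2\vartheta\|z\|^2/2$ and that $\Ex\|\varrho\|^2\le\delta_0^2\vartheta\|z\|^2/8$. The triangle inequality in the mean square and \eqref{eq:up} then give
\[
Cr^{-2}\varepsilon\ge\delta_0\sqrt{\vartheta}\,\|z\|/\sqrt8 .
\]
The lower bounds on $r$ and $\vartheta$ turn this into \eqref{eq:lower}.
\end{proof}

It remains to show that the plain averages of the control do not carry enough information.

\begin{proposition}\label{prp:plain}
Let $f\ne0$. There is $c>0$, depending also on $A$ and $f$, such that for all sufficiently small $h$ and every map $\Sigma:X_h\to L^2(\Omega)$,
\[\sup_{w\in\wad}\|S(w)-\Sigma(P_hw)\|\ge ch .\]
\end{proposition}
\begin{proof}
We fix a constant $w_0\in(w_\ell,w_u)$ and set $u_0=S(w_0)$ and $g=(L+w_0)^{-1}u_0\neq0$. Let $p_0$ be the adjoint state for $w_0$ and $g$. The function $\varphi=u_0p_0\in V$ has integral $\|g\|^2$, so $\nabla\varphi\ne0$.

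Every cell $Q$ contains a ball of radius $\rho h$. Hence $\|l-P_hl\|_{L^1(Q)}\ge ch\|\nabla l\|_{L^1(Q)}$ for affine functions $l$. By Taylor's formula,
\[\liminf_{h\searrow0}h^{-1}\|y-P_hy\|_{L^1(\Omega)}\ge c\|\nabla y\|_{L^1(\Omega)}\]
for $y\in C_c^\infty(\Omega)$. By density and \eqref{eq:poinc}, this extends to $y=\varphi$.

Let $\xi=\delta_0(I-P_h)\sgn(\varphi-P_h\varphi)$, with $\delta_0>0$ fixed such that $w_0+\xi\in\wad$. Then $P_h\xi=0$, and $(\xi,\varphi)=\delta_0\|\varphi-P_h\varphi\|_{L^1(\Omega)}\ge ch$ for small $h$. Moreover, \eqref{eq:poinc} gives $|(\xi,yv)|\le Ch\|\nabla y\|\,\|\nabla v\|$ for $y,v\in V$. The difference $e=S(w_0+\xi)-u_0$ solves $Le+(w_0+\xi)e=-\xi u_0$, so $\|\nabla e\|\le Ch$. Therefore,
\[
|(e,g)|=|(\xi,\varphi)+(\xi,ep_0)|\ge ch-Ch^2 .
\]
The controls $w_0$ and $w_0+\xi$ have the same averages, so $\Sigma$ misses one of their states by at least $\|e\|/2$.
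\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the state equation of \eqref{eq:ocp} with any bounded measurable coefficient and $f\neq0$, the best $L^2$-accuracy of a model with $N$ products is of order $N^{-5/(2n)}$ on controls with a given bound on the total variation. On all admissible controls, it is of order $N^{-2/n}$. One corrected local averaging attains both rates, and it approximates the optimal value of tracking problems with mildly regular data to the order $N^{-3/n}$.

The price is the computation of the adapted operators by linear PDE solves that do not depend on the control. We have not tracked the numerical values of the constants, run computational experiments, or treated the Helmholtz problem of \cite{PM}. We also leave open whether the third order in the optimal value is best possible, and whether Theorem~\ref{thm:sym} has an analogue for nonsymmetric coefficients.

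\appendix
\section{Appendix}
\begin{lemma}\label{lem:harnack}
Let $n\le3$ and $\delta>0$. Let $y_1,y_2\in H^1_{\rm loc}(\R^n)$ be nonnegative with $y_1+\delta^2Ly_1\ge0$ and $y_2+\delta^2Ly_2=y_1$. Then $y_2$ is continuous, and
\[
|y_2(\xi)-y_2(x)|\le C_0\,t^\theta e^{C_0t}\,y_2(x),\qquad t=|\xi-x|/\delta,
\]
holds for all $x,\xi\in\R^n$. The constant $C_0$ depends only on $n$ and the bounds on $A$.
\end{lemma}
\begin{proof}
Scaling and translation preserve the bounds on $A$, so we may assume $\delta=1$ and $x=0$. Let $Y_i=\|y_i\|_{L^2(B_2)}$. Both functions are nonnegative supersolutions, so (E3) gives $Y_i\le C\operatorname{ess\,inf}_{B_1}y_i$.

We test the equation for $y_2$ with $\chi^2y_2$, where $\chi\in C_c^\infty(B_2)$ equals one on $B_1$. This yields $\|\nabla y_2\|_{L^2(B_1)}^2\le C(Y_2^2+Y_1Y_2)$. Next, we test it with a fixed nonnegative function in $C_c^\infty(B_1)$ of integral one, and obtain
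\[
Y_1\le C\operatorname*{ess\,inf}_{B_1}y_1\le C\big(Y_2+\|\nabla y_2\|_{L^2(B_1)}\big)\le C\big(Y_2+\sqrt{Y_1Y_2}\big).
\]
Young's inequality implies $Y_1\le CY_2$. By (E4), $y_2$ is continuous and
\[\|y_2\|_{C^{0,\theta}(\overline{B_1})}\le CY_2\le Cy_2(0).\]
This proves the claim for $t\le1$. Repeating the estimate along the segment from $0$ to $\xi$ gives $y_2(\xi)\le C^{\lceil t\rceil}y_2(0)$. Since $y_2\ge0$, the claim follows for $t>1$ as well.
\end{proof}

\end{document}
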